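# A short proof of the tree property for the single-source network design problem with relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relays extend the reach of signals in telecommunication networks and of vehicles in transportation networks. Yıldız, Karaşan and Yaman (2018) showed that a feasible single-source instance of the undirected network design problem with relays, with nonnegative lengths and costs, has an optimal design that is a tree. We give a short proof of this theorem in the same generality. We take a shortest path forest rooted at the source and the relays in use, and extend it to a tree with edges that lie on path-segments between these roots. The argument needs no exchange of routes, no cycle elimination and no case analysis. The same construction yields their rooted tree theorem for the virtual network and their structural properties of individual routes.

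*Keywords:* Relay, Regenerator location, Network design, Shortest path forest, Voronoi partition

## 1. Introduction

An optical signal must be regenerated, and an electric vehicle must be recharged, before it has travelled too far. The network design problem with relays (NDR), introduced by Cabral et al. (2007), asks for a cheapest choice of edges and relay locations that serves given origin-destination (OD) pairs under such a limit. In the single-source version (NDR-S), all pairs have the same origin. Exact algorithms have been developed by Yıldız et al. (2018) and Leitner et al. (2019), among others.

The tree formulation and Steiner cuts of Yıldız et al. (2018) rest on their main structural result, that NDR-S has an optimal design that is a tree. This is less obvious than its Steiner tree counterpart. A route may have to make a detour to a relay and come back, and deleting an arbitrary edge of a cycle can put a destination out of reach.

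Their proof, the only one we know of, has two stages. An exchange argument on overlapping path-segments first shows that each single route can be confined to a tree. These trees are then merged one at a time. Whenever a cycle appears, a removable edge is located by classifying nodes according to how they are reached and comparing the distances travelled since the last relay.

In this study we construct the tree directly, by attaching each node to its nearest root, where the roots are the source and the relays in use. The device is borrowed. Partitioning a graph by nearest terminal, and measuring an edge by its length plus the distances from its ends to their nearest terminals, is the basis of the Steiner tree approximation algorithm of Mehlhorn (1988); see also Wu et al. (1986). Combined with a minimum spanning tree, it is also a folklore method for deciding reachability between refuelling stations, which we recall from the programming contest problems *Petrol* (AMPPZ 2014) and *Cheap Robot* (Codeforces 1253F). Our contribution is the observation that this device proves the tree theorem, together with the other structural results of Yıldız et al. (2018), in a few lines.

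We use only two standard facts about a finite connected graph. It has a shortest path tree from any node when lengths are nonnegative, and every forest in it extends to a spanning tree.

## 2. Definitions and notation

We follow the model of Yıldız et al. (2018). The physical network is a finite undirected graph $G=(V,E)$ with edge lengths $l_e\ge 0$, edge costs $c_e\ge 0$ and relay costs $h_i\ge 0$. We are also given a threshold $d_{max}>0$ and a nonempty set $K$ of OD pairs, each with two distinct ends.

A *path-segment* is a simple path of length at most $d_{max}$, traversed in a specified direction. A *route* is a sequence of path-segments, each starting where the previous one ends. It may repeat nodes and edges. An *arc* is an edge with a direction of traversal.

A *solution* is a pair $\langle R,T\rangle$ with $R\subseteq V$ and $T\subseteq E$, and its cost is $\sum_{i\in R}h_i+\sum_{e\in T}c_e$. A route is *feasible* for $k\in K$ in $\langle R,T\rangle$ if it leads from the origin of $k$ to its destination, uses only edges of $T$, and every path-segment except the last ends in $R$. A solution is *feasible* if every OD pair has a feasible route. NDR asks for a feasible solution of minimum cost.

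In NDR-S, the common origin is denoted by $s$, and $D$ is the set consisting of $s$ and all destinations. The *virtual network* $\Gamma$ is the directed multigraph on $V$ that has, for each path-segment, an arc from its first node to its last.

## 3. Properties of NDR-S solutions

### 3.1. The physical network

The last sentence of the following statement is Theorem 1 of Yıldız et al. (2018).

**Theorem 1.** *For every feasible solution $\langle R,T\rangle$ of an NDR-S instance, there is a feasible solution $\langle R^*,T^*\rangle$ with $R^*\subseteq R$ and $T^*\subseteq T$ such that $T^*$ is a tree. Since costs are nonnegative, every feasible NDR-S instance has an optimal solution whose edge set is a tree.*

**Proof.** Fix a feasible route for each OD pair, and let $H$ be the graph formed by these routes. Let $S$ be the set of nodes at which their path-segments start. Then $s\in S$ and $R^*:=S\setminus\{s\}\subseteq R$. Let $B$ be the graph formed by $s$ and the routes with their last path-segments removed. It is connected and contains $S$.

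Write $f(v)$ for the distance in $H$ from $v$ to $S$. Every destination ends a path-segment that starts in $S$, and every edge of $B$ lies on a path-segment with both ends in $S$. Hence

$$f(t)\le d_{max}\qquad\text{for every } t\in D, \tag{1}$$

$$f(u)+l_{uv}+f(v)\le d_{max}\qquad\text{for every edge } \{u,v\} \text{ of } B. \tag{2}$$

Let $F$ be a shortest path forest of $H$ rooted at $S$, obtained by merging $S$ into one node, taking a shortest path tree from it, and undoing the merger. Each component of $F$, called a *cell*, contains exactly one node of $S$, its *root*. Each node $v$ is joined in $F$ to its root by a path of length $f(v)$. Since $B$ is connected and meets every cell, we can extend $F$ by edges of $B$ to a spanning tree $T^*$ of $H$.

If an edge $\{u,v\}$ of $T^*$ joins two different cells, then it belongs to $B$, and the path in $T^*$ between the two roots has length $f(u)+l_{uv}+f(v)$. By (2), this path is a path-segment.

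Now let $t$ be a destination. The path from $s$ to $t$ in $T^*$ passes through cells $C_0,\dots,C_m$, which are distinct because cells are subtrees of $T^*$. Their roots are $r_0=s$ and $r_1,\dots,r_m\in R^*$. Consider the paths in $T^*$

$$r_0\to r_1,\quad\dots,\quad r_{m-1}\to r_m,\quad r_m\to t, \tag{3}$$

omitting the last if $t=r_m$. The first $m$ are path-segments by the previous paragraph, and the last is one by (1). So they form a feasible route to $t$ in $\langle R^*,T^*\rangle$. □

The proof allows zero lengths, zero costs and arbitrary tie-breaking.

A small example shows the role of $B$. Let $d_{max}=3$, let $r$ be the only relay, and let the edges be $sr$, $sa$, $ra$ and $at$, with lengths $3$, $3$, $1$ and $2$. Destination $a$ is served by the edge $sa$, and destination $t$ by the path-segments $s-r$ and $r-a-t$. Then $F=\{ra,at\}$, and the only edge of $B$ is $sr$. Adding $sr$ to $F$ gives a feasible tree. Adding $sa$ instead leaves both $r$ and $t$ out of reach. The shortest path tree from $s$, namely $\{sr,sa,at\}$, also fails to serve $t$.

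### 3.2. The virtual network

The routes (3) also give Theorem 2 of Yıldız et al. (2018), for the same solution.

**Theorem 2.** *The solution $\langle R^*,T^*\rangle$ of Theorem 1 and its routes can be chosen so that the path-segments used form a directed tree in $\Gamma$, rooted at $s$, with node set $R^*\cup D$.*

**Proof.** Use the routes (3), and delete from $R^*$ every node that is not the end of one of their path-segments. The path-segments then form a subgraph of $\Gamma$ on $R^*\cup D$ in which every node is reachable from $s$ and no arc enters $s$. It remains to see that every other node has only one entering arc.

Contracting the cells of $T^*$ gives a tree, which we root at the cell of $s$. A node of $R^*$ is entered only by the path in $T^*$ from the root of its parent cell. A destination outside $S$ is entered only by the path from the root of its own cell. □

**Corollary 1.** *If $c_e>0$ for all $e\in E$, then in every optimal solution $\langle R,T\rangle$ of an NDR-S instance, $T$ is a tree, and the routes can be chosen to form a directed tree in $\Gamma$ rooted at $s$.*

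**Proof.** Apply Theorems 1 and 2 to $\langle R,T\rangle$. If $T^*\ne T$, then $\langle R^*,T^*\rangle$ is strictly cheaper, a contradiction. □

## 4. Properties of NDR solutions

We now allow several origins. Lemma 1 and Corollary 1 of Yıldız et al. (2018) describe a single route, and that lemma is the first stage of their proof of the tree theorem. Here both statements are consequences of the construction.

**Corollary 2.** *In every feasible solution of an NDR instance, every OD pair has a feasible route whose edges form a tree and which has the following properties:*

(i) *no node is visited more than twice,*

(ii) *no arc is traversed more than once,*

(iii) *non-consecutive path-segments have no node in common,*

(iv) *if two consecutive path-segments share a node $v$, then the part of the second before $v$ is the reverse of the part of the first after $v$.*

**Proof.** Apply the proof of Theorem 1 to the given OD pair alone, and take the route (3). Its edges form a connected subgraph of $T^*$, and hence a tree.

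The route visits each of the cells $C_0,\dots,C_m$ once. Within $C_i$, it follows a simple path towards $r_i$ and then a simple path away from $r_i$, either of which may be trivial. This gives (i) and (ii).

The path-segment $r_{i-1}\to r_i$ has its nodes in $C_{i-1}\cup C_i$, and $r_m\to t$ has its nodes in $C_m$. This gives (iii). It also shows that a node $v$ shared by the two path-segments meeting at $r_i$ lies in $C_i$. Both parts in (iv) then run along the unique path between $v$ and $r_i$ in that cell, in opposite directions. □

## 5. Conclusion

The tree property of NDR-S comes from one inequality. By (2), an edge on a path-segment between two roots remains within the threshold when each of its ends is reconnected to its nearest root. This gives the physical tree, the virtual tree and the shape of individual routes at once. Given a feasible solution and its routes, the construction requires one shortest path computation and one spanning tree extension.

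The argument relies on edges being traversable in both directions at the same length. Some such assumption is necessary, since Fig. 1(a) of Yıldız et al. (2018) shows a directed single-source instance whose only optimal design contains a cycle.

## References

Cabral, E.A., Erkut, E., Laporte, G., Patterson, R.A., 2007. The network design problem with relays. Eur. J. Oper. Res. 180 (2), 834–844.

Leitner, M., Ljubić, I., Riedler, M., Ruthmair, M., 2019. Exact approaches for network design problems with relays. INFORMS J. Comput. 31 (1), 171–192.

Mehlhorn, K., 1988. A faster approximation algorithm for the Steiner problem in graphs. Inf. Process. Lett. 27 (3), 125–128.

Wu, Y.F., Widmayer, P., Wong, C.K., 1986. A faster approximation algorithm for the Steiner problem in graphs. Acta Inform. 23 (2), 223–229.

Yıldız, B., Karaşan, O.E., Yaman, H., 2018. Branch-and-price approaches for the network design problem with relays. Comput. Oper. Res. 92, 155–169.
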